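# Empty limiting subdifferentials and the generic validity of KKT conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a locally Lipschitz function plus a proper lower semicontinuous function $\Phi$ under locally Lipschitz constraints, and ask whether an empty limiting subdifferential is an exceptional event. In every dimension $n\ge2$, we construct a continuous $\Phi$, with any prescribed modulus of continuity weaker than Lipschitz, whose limiting subdifferential is empty outside countably many segments. This answers a question of Rifford. With this $\Phi$ and at least two equality constraints, almost no right-hand side admits a KKT point. For $n\ge3$, the continuous functions in $W^{1,q}_{\rm loc}$ all have limiting subgradients almost everywhere if and only if $q>n-1$. We then prove a Fritz–John alternative that holds for every $\Phi$ and almost every right-hand side. For these right-hand sides, all local minimizers are KKT points if there is at most one equality constraint. With two equality constraints, a local minimizer is a KKT point unless its cone of horizon multipliers contains a half-plane. With more, the same holds for the closed convex hull of that cone. The half-plane is sharp in both statements.

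## 1 Introduction

We consider the family of composite problems

$$\min_x\ f(x)+\Phi(x)\qquad\text{s.t.}\quad h(x)=a,\ \ g(x)\le b, \tag{P$_{a,b}$}$$

indexed by $(a,b)\in\mathbb R^m\times\mathbb R^p$. Throughout, $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are locally Lipschitz, and $\Phi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper and lower semicontinuous (l.s.c.).

KKT conditions for these problems use the limiting subdifferential $\partial\Phi$ [5, 10], which may be empty at a minimizer. Andreani, Chagas, da Rosa and Secchin [1] studied this situation. They showed that a Fritz–John condition based on the horizon subdifferential survives, and they obtained approximate KKT conditions when $\Phi$ is differentiable away from the minimizer. Their motivating example minimizes $x+x^{1/3}$ subject to $-x\le0$. There, any change in the right-hand side restores the KKT conditions. It is natural to ask whether an empty subdifferential is always an accident of this kind.

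Several results suggest that it is. Multipliers exist for almost every right-hand side when the data are sufficiently smooth [14], when they are semialgebraic [6], and when there are only inequality constraints [4]. For general equality constraints, subgradients of the value function provide multipliers on a dense set of parameters [12].

The closest work to ours is that of Rifford [11]. He proved that a continuous function of one variable has limiting subgradients almost everywhere, and applied this along curves to sub-Riemannian problems whose minimizers have Goh-rank at most one. He asked whether almost everywhere nonemptiness persists in higher dimensions [11, Section 2.4].

Our contributions are the following:

- For $n\ge2$, we construct a continuous, nearly Lipschitz $\Phi$ with $\partial\Phi=\emptyset$ outside countably many segments (Theorem 1). This single function rules out KKT points for almost every $a$, for all $f$, $g$ and $h$ with $m\ge2$. The dimension one is the least possible (Corollary 3).
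- We show that $n-1$ is the critical Sobolev exponent for this phenomenon when $n\ge3$ (Theorems 1 and 2).
- For arbitrary data and almost every $(a,b)$, we prove that a local minimizer which is not a KKT point has a large cone of horizon multipliers (Theorem 3). In particular, if $m\le1$, the KKT conditions are necessary for almost every $(a,b)$ without any constraint qualification (CQ).
- We determine which closed cones of horizon multipliers guarantee the KKT conditions for almost every $(a,b)$, among all cones if $m\le2$ and among convex cones for every $m$. They are exactly those containing no half-plane (Theorem 4).

Section 2 collects the tools that we need. Section 3 contains the constructions and the optimality conditions, and Section 4 concludes.

**Notation** The norm $\|\cdot\|$ is Euclidean, and $B(x,r)$ and $B[x,r]$ are the open and closed balls. A ball is *rational* if its center and radius are. We write $z_+$ for the componentwise positive part and $\mathcal H^1$ for the one-dimensional Hausdorff measure. "Null" and "almost every" (a.e.) refer to Lebesgue measure. Cones contain the origin and need not be convex. A *half-plane* in $\mathbb R^m$ is a set $\{su+tv\mid s\in\mathbb R,\ t\ge0\}$ with $u,v$ linearly independent. Local minimizers are required to have finite objective value.

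## 2 Mathematical background

### 2.1 Tools from variational analysis

**Definition 1** ([13, Definition 8.3]). *Let $\Psi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be finite at $x$. The* regular subdifferential *$\widehat\partial\Psi(x)$ consists of the vectors $u$ such that*

$$\Psi(y)\ge\Psi(x)+u^T(y-x)+o(\|y-x\|).$$

*Consider all sequences with $x^k\to x$, $\Psi(x^k)\to\Psi(x)$ and $u^k\in\widehat\partial\Psi(x^k)$. The limits of $u^k$ form the* limiting subdifferential *$\partial\Psi(x)$. The limits of $t_ku^k$ with $t_k\downarrow0$ form the* horizon subdifferential *$\partial^\infty\Psi(x)$.*

We write $\operatorname{dom}\partial\Psi=\{x\mid\partial\Psi(x)\ne\emptyset\}$. The limiting normal cone to a closed set $C$ is denoted by $N_C$. This mapping has a closed graph.

**Proposition 1** ([13, Theorems 8.9, 9.13 and 10.49, Exercise 10.10]). *Let $\Psi$ be l.s.c. and finite at $x$, and let $\varphi$ denote a real-valued locally Lipschitz function.*

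*(i) We have $u\in\partial\Psi(x)$ if and only if $(u,-1)\in N_{\operatorname{epi}\Psi}(x,\Psi(x))$. We have $u\in\partial^\infty\Psi(x)$ if and only if $(u,0)\in N_{\operatorname{epi}\Psi}(x,\Psi(x))$.*

*(ii) The set $\partial\varphi(x)$ is nonempty and bounded by any local Lipschitz constant, and $\partial^\infty\varphi(x)=\{0\}$.*

*(iii) $\partial(\Psi+\varphi)(x)\subset\partial\Psi(x)+\partial\varphi(x)$ and $\partial^\infty(\Psi+\varphi)(x)=\partial^\infty\Psi(x)$.*

*(iv) $\partial(\varphi\circ h)(x)\subset\bigcup\{\partial(\lambda^Th)(x)\mid\lambda\in\partial\varphi(h(x))\}$.*

By (ii) and (iii), the mapping $(\lambda,x)\mapsto\partial(\lambda^Th)(x)$ is locally bounded and has a closed graph.

A function $v$ is *calm* at $z$ if $v(z)$ is finite and $v(y)\ge v(z)-M\|y-z\|$ for some $M$ and all $y$ near $z$. For an l.s.c. function, this means that

$$v(z)=\min_{\|y\|\le1/j}\{v(z+y)+j\|y\|\}<\infty$$

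for some integer $j\ge1$. The points of calmness therefore form a Borel set. This remains true jointly in $z$ and a parameter, if $v$ is jointly l.s.c. The next fact is classical; see [3] for a stronger one.

**Proposition 2.** *Let $w$ be real-valued and l.s.c. on an open convex set. Suppose that $w$ is* cone-monotone*, that is, there is a convex cone $C$ with nonempty interior such that $w(y)\ge w(z)$ whenever $y-z\in C$. Then $w$ is calm a.e.*

*Proof.* Choose $e$ with $B[e,1]\subset C$ and $e\neq0$. Then $w(z+y)\ge w(z-\|y\|e)$ for small $y$. Thus $w$ is calm at $z$ whenever the monotone function $t\mapsto w(z+te)$ is differentiable at $0$. Lebesgue's theorem on monotone functions and Fubini's theorem finish the proof. □

### 2.2 KKT and Fritz–John conditions

A feasible point $x$ of (P$_{a,b}$) is a *KKT point* if there are $\lambda\in\mathbb R^m$ and $\mu_j\ge0$ such that

$$0\in\partial(f+\Phi)(x)+\partial(\lambda^Th)(x)+\sum_{j:\,g_j(x)=b_j}\mu_j\partial g_j(x). \tag{1}$$

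By Proposition 1(iii), this implies the KKT condition of [1, 10], and both fail if $\partial\Phi(x)=\emptyset$. We define the closed cone of *horizon multipliers* by

$$\Lambda^\infty(x):=\{\lambda\in\mathbb R^m\mid 0\in\partial^\infty\Phi(x)+\partial(\lambda^Th)(x)\}.$$

Each nonzero element satisfies the horizon condition of [1] with all inequality multipliers equal to zero.

We use the Fritz–John conditions in the following form. They result from Fermat's rule and the chain rule [13, Theorem 10.49], with inner mapping $x\mapsto(x,h(x))$. The case $\tau=0$ covers the failure of the qualification condition of that theorem.

**Proposition 3.** *Let $\Psi$ be l.s.c., let $\pi$ be continuously differentiable, and let $T\subset\mathbb R^m$ be closed and convex. If $x$ is a local minimizer of $\Psi+\pi$ subject to $h(x)\in T$, then there are $\tau\ge0$, $\lambda\in N_T(h(x))$ and $u$ such that*

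$$\|(\tau,\lambda)\|=1,\qquad (u,-\tau)\in N_{\operatorname{epi}\Psi}(x,\Psi(x)),\qquad 0\in u+\tau\nabla\pi(x)+\partial(\lambda^Th)(x).$$

## 3 Optimality for almost every right-hand side

### 3.1 Limiting subdifferentials that are empty almost everywhere

The nowhere differentiable functions of Weierstrass and Takagi have few regular subgradients. However, their local minimizers are dense, so $0$ is a limiting subgradient everywhere. We also use a series of distance functions, as Takagi did, but we arrange for each valley to descend steeply into an earlier one.

**Theorem 1.** *Let $n\ge2$. There is a continuous function $\Phi:\mathbb R^n\to[0,1]$ such that $\partial\Phi(x)=\emptyset$ for every $x$ outside a countable union $\Gamma$ of segments. Either one of the following properties can be imposed in addition.*

*(a) $|\Phi(x)-\Phi(y)|\le\omega(\|x-y\|)$ for $x\ne y$, where $\omega:(0,\infty)\to(0,\infty)$ is any given nondecreasing function with $\omega(t)/t\to\infty$ as $t\downarrow0$.*

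*(b) $\Phi\in W^{1,n-1}_{\rm loc}(\mathbb R^n)$, provided that $n\ge3$.*

*Proof.* Let $\Gamma_0=\mathbb Z^n$. Given $\Gamma_{k-1}$ and an integer $N_k\ge1$, obtain $\Gamma_k$ by adding to $\Gamma_{k-1}$ a segment from each point of $N_k^{-1}\mathbb Z^n$ to a nearest point of $\Gamma_{k-1}$. We make these choices $\mathbb Z^n$-periodically. Each $\Gamma_k$ is a closed, locally finite union of possibly degenerate segments, and

$$d_k:=\operatorname{dist}(\cdot,\Gamma_k)\le\delta_k:=\sqrt n/N_k.$$

Put $\Gamma=\bigcup_k\Gamma_k$ and

$$\Phi:=\sum_{k\ge1}\psi_k,\qquad \psi_k:=\min\{w_k\delta_k,\ w_kd_k+\eta_k(d_{k+1})\}.$$

Here $\eta_k:[0,\infty)\to[0,\infty)$ is nondecreasing and $\ell_k$-Lipschitz, with $\eta_k(0)=0$. We require

$$w_k\ge k+\sum_{i<k}w_i+\sum_{i<k-1}\ell_i,\qquad w_k\delta_k\le2^{-k}. \tag{2}$$

The parameters are chosen in the order $w_1,N_1,w_2,N_2,\eta_1,w_3,N_3,\eta_2,\dots$. Thus (2) can be met with $N_k$ as large as we wish and with $\eta_k$ depending freely on $\Gamma_{k+1}$. The series converges uniformly to a continuous function with values in $[0,1]$. Moreover,

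$$\psi_k\ge w_kd_k\ \text{ on }\mathbb R^n,\qquad \psi_k=w_kd_k\ \text{ on }\Gamma_{k+1},\qquad\psi_k=0\ \text{ on }\Gamma_k.$$

We claim that, for $j\ge1$,

$$y\in\Gamma_{j+1},\quad d_j(y)=d_j(x)-\|y-x\|\quad\Longrightarrow\quad\Phi(y)\le\Phi(x)-j\|y-x\|. \tag{3}$$

Consider the change in each term as we pass from $x$ to $y$.

- If $i>j$, then $\psi_i(y)=0\le\psi_i(x)$.
- The term $\psi_j$ decreases by at least $w_j\|y-x\|$.
- The term $\psi_{j-1}$, if present, increases by at most $w_{j-1}\|y-x\|$, because $\eta_{j-1}(d_j)$ does not increase.
- If $i<j-1$, then $\psi_i$ increases by at most $(w_i+\ell_i)\|y-x\|$.

Adding these estimates and using (2) gives (3).

Suppose that $x\in\Gamma_{j+1}\setminus\Gamma_j$. Then $x$ lies on a segment of $\Gamma_{j+1}$ along which $d_j$ decreases to zero at unit rate. Hence (3) applies to points $y\ne x$ arbitrarily close to $x$, and every element of $\widehat\partial\Phi(x)$ has norm at least $j$.

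Suppose instead that $x\notin\Gamma$. For every $j$, (3) applies to a nearest point $y^j$ of $\Gamma_j$. Since $y^j\to x$ and $y^j\neq x$, we obtain $\widehat\partial\Phi(x)=\emptyset$.

Thus all regular subgradients on the open set $\mathbb R^n\setminus\Gamma_k$ have norm at least $k$. Taking limits,

$$x\notin\Gamma_k,\quad u\in\partial\Phi(x)\quad\Longrightarrow\quad\|u\|\ge k. \tag{4}$$

In particular, $\partial\Phi=\emptyset$ outside $\Gamma$.

To obtain (a), take $\eta_k=0$ and choose $N_k$ so large that $w_kt\le2^{-k}\omega(t)$ for $0<t\le\delta_k$. With $t=\|x-y\|$, we have

$$|\psi_k(x)-\psi_k(y)|\le w_k\min\{t,\delta_k\}\le2^{-k}\omega(t),$$

and (a) follows by summation.

To obtain (b), let $r\in(0,1/2)$ and set

$$\eta_k(t)=w_k\delta_k\,\frac{\log\max\{1,t/r^2\}}{\log(1/r)}.$$

Then $\psi_k$ is constant on $\{d_{k+1}\ge r\}$, and a.e.

$$\|\nabla\psi_k\|\le w_k\mathbf 1_{\{d_{k+1}<r\}}+\frac{w_k\delta_k}{d_{k+1}\log(1/r)}\mathbf 1_{\{r^2<d_{k+1}<r\}}.$$

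Since $\Gamma_{k+1}$ is a locally finite union of segments, the set $\{d_{k+1}\le t\}\cap[0,1]^n$ has volume $O(t^{n-1})$. Splitting $(r^2,r)$ into $O(\log(1/r))$ dyadic intervals gives

$$\int_{[0,1]^n}\|\nabla\psi_k\|^{n-1}\le C_k\big(r^{n-1}+(\log(1/r))^{2-n}\big),$$

with $C_k$ independent of $r$. As $n\ge3$, we can choose $r$ so that $\nabla\psi_k$ has norm at most $2^{-k}$ in $L^{n-1}([0,1]^n)$. By periodicity, the series then converges in $W^{1,n-1}_{\rm loc}$. □

The Clarke subdifferential is the closed convex hull of $\partial\Phi+\partial^\infty\Phi$, so it is also empty outside $\Gamma$.

**Corollary 1.** *Let $\Phi$ be as in Theorem 1 and let $m\ge2$. For all $f$, $g$ and $h$, for a.e. $a$ and for every $b$, problem* (P$_{a,b}$) *has no KKT point.*

*Proof.* The set $h(\Gamma)$ is a countable union of rectifiable curves, so it is null in $\mathbb R^m$. If $a\notin h(\Gamma)$, then $\partial\Phi$ is empty at every feasible point. □

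For example, take $f(x)=\|x\|^2$, a surjective linear $h$, and no inequalities. Every problem in the family has a solution and linearly independent constraint gradients, yet almost none has a KKT point.

**Remark 1.** Let $\Phi$ be the function constructed above, let $f,g,h$ be continuously differentiable, and let $a\notin h(\Gamma)$. By (4), the multipliers diverge along every approximate KKT sequence converging to a feasible point. The safeguarded augmented Lagrangian method [1, Algorithm 1] must therefore drive its penalty parameter to infinity in every run that has a feasible accumulation point.

Property (a) is optimal. If $\liminf_{t\downarrow0}\omega(t)/t<\infty$, subdividing segments shows that a function with modulus $\omega$ is Lipschitz. Property (b) is optimal too, as we now show. The selection of spheres in the proof is the classical argument for regular approximate differentiability; see [9].

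**Theorem 2.** *Let $n\geq2$ and let $\Phi\in W^{1,q}_{\rm loc}(\mathbb R^n)$ be continuous. If $q>n-1$, or if $n=2$ and $q=1$, then the weak gradient satisfies $\nabla\Phi(x)\in\partial\Phi(x)$ for a.e. $x$.*

*Proof.* We may assume $q<\infty$. For a.e. $x$, the functions

$$u_r(y)=\frac{\Phi(x+ry)-\Phi(x)}r-\nabla\Phi(x)^Ty$$

tend to zero in $W^{1,q}(B(0,1))$ as $r\downarrow0$. This follows from the $L^q$ differentiability of Sobolev functions and Lebesgue's differentiation theorem [7].

Fix such an $x$ and $\varepsilon>0$. Our hypothesis on $q$ gives the embedding of $W^{1,q}$ into the continuous functions on an $(n-1)$-dimensional sphere. By integration in polar coordinates, for every small $r$ there is thus an $s\in(1/2,1)$ with $|u_r|<\varepsilon$ on $\{\|y\|=s\}$.

The function $u_r(y)+4\varepsilon\|y\|^2$ is positive on this sphere and vanishes at the origin. Its minimum on $B[0,s]$ is therefore attained at an interior point $y$, and

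$$\nabla\Phi(x)-8\varepsilon y\in\widehat\partial\Phi(x+ry).$$

Letting $\varepsilon$ and $r$ tend to zero proves the assertion. □

### 3.2 A generic Fritz–John alternative

We return to arbitrary data. For a polytope $Q\subset\mathbb R^m$ with at least two vertices, define

$$W(Q):=\{\lambda\in\mathbb R^m\mid z\mapsto\lambda^Tz\text{ has more than one maximizer on }Q\}.$$

This closed cone is the union of the normal cones to the edges of $Q$. For a segment it is a hyperplane. For a polygon in $\mathbb R^2$ it consists of the outer normal rays of the sides.

**Theorem 3.** *For a.e. $(a,b)$, the following holds. If $x^*$ is a local minimizer of* (P$_{a,b}$) *and is not a KKT point, then $m\ge2$ and*

$$\Lambda^\infty(x^*)\cap W(Q)\ne\{0\}\quad\text{for every polytope }Q\subset\mathbb R^m\text{ with at least two vertices}. \tag{5}$$

The proof needs two lemmas. The first removes the inequalities by Clarke's monotonicity argument [4]. For an integer $L\ge1$, let

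$$\Psi_{L,b}:=f+\Phi+L\sum_{j=1}^p(g_j-b_j)_+.$$

By Proposition 1, a feasible point $x^*$ is a KKT point whenever

$$0\in\partial\Psi_{L,b}(x^*)+\partial(\lambda^Th)(x^*)\quad\text{for some }\lambda. \tag{6}$$

**Lemma 1.** *For a.e. $(a,b)$, each local minimizer of* (P$_{a,b}$) *is, for some $L$, a local minimizer of $\Psi_{L,b}$ subject to $h(x)=a$.*

*Proof.* We may assume $p\ge1$. For each closed rational ball $B$ and integer $c$, put

$$w(a,b)=\min\big\{c,\ \inf\{(f+\Phi)(x)\mid x\in B,\ h(x)=a,\ g(x)\le b\}\big\}.$$

These countably many functions are real-valued, l.s.c., and nonincreasing in each component of $b$. By Proposition 2 and Fubini's theorem, for a.e. $(a,b)$ all the functions $w(a,\cdot)$ are calm at $b$.

Let $x^*$ be a local minimizer for such a pair. Choose $c>(f+\Phi)(x^*)$, and choose $B$ so that $x^*$ is interior to $B$ and optimal in it. For a suitable $L$ and all $x$ near $x^*$ with $h(x)=a$,

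$$(f+\Phi)(x)\ge w\big(a,b+(g(x)-b)_+\big)\ge(f+\Phi)(x^*)-L\sum_j(g_j(x)-b_j)_+.\qquad\square$$

The second lemma is the main step. In one variable, a continuous function that attains its minimum on every interval at an endpoint is piecewise monotone [11, Lemma 2.9]. We obtain a substitute in several variables by a density argument of Steinhaus type. A *copy* of $Q$ is a set $z+sQ$ with $s>0$.

**Lemma 2.** *Let $v:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be l.s.c., let $Q$ be a polytope with nonempty interior, let $U$ be open, and let $c\in\mathbb R$. Assume that*

(V) *on each copy $T\subset U$ of $Q$ with $\min_Tv<c$, every minimizer of $v$ is a vertex of $T$.*

*Then $v$ is calm at a.e. point of $D:=\{z\in U\mid v(z)<c\}$.*

*Proof.* Consider the open rational balls $U'$ and rational numbers $c'$ for which $\min\{v,c'\}$ is cone-monotone on $U'$. Let $A$ be the union of the corresponding sets $\{z\in U'\mid v(z)<c'\}$. Then $A$ is a Borel set, and $v$ is calm a.e. on $A$ by Proposition 2. It suffices to prove that $D\setminus A$ is null.

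We first show that $z\in A$ whenever $z\in D$ is the unique minimizer of $v$ on some copy $T\subset U$. By (V), $z$ is a vertex. Choose a rational $c'\in(v(z),c)$ smaller than the values of $v$ at the other vertices. For all $y$ in a small rational ball $U'\ni z$, the copy $T+(y-z)$ lies in $U$. By lower semicontinuity, we may also assume that $v>c'$ at its vertices other than $y$. Then (V) gives

$$v\ge\min\{v(y),c'\}\quad\text{on }y+(T-z).$$

Near the origin, $T-z$ coincides with a convex cone with nonempty interior. After shrinking $U'$, the function $\min\{v,c'\}$ is therefore cone-monotone on $U'$. Hence $z\in A$.

Next we show that ties are rare. Let $e_1,\dots,e_N$ be the vertices of $Q$. For $i\ne j$, consider the Borel set

$$Z_{ij}=\Big\{(z,s)\ \Big|\ s>0,\ z+sQ\subset U,\ v(z+se_i)=v(z+se_j)=\min_{z+sQ}v<c\Big\}.$$

For each $y$, there is at most one $s$ with $(y-se_i,s)\in Z_{ij}$. Indeed, suppose that $s'<s$ both qualify. Then $y+s'(e_j-e_i)$ minimizes $v$ on the larger copy and lies strictly between two of its vertices, contrary to (V). By Fubini's theorem, $Z_{ij}$ is null in $\mathbb R^{m+1}$.

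Finally, suppose that $D\setminus A$ has positive measure, and let $\bar z\in D\setminus A$ be a density point. The points $z\in B(\bar z,s)$ for which some vertex of $z+sQ$ lies outside $D\setminus A$ form a set of measure $o(s^m)$. Hence the pairs $(z,s)$ for which $z+sQ$ lies in $U$ and has all its vertices in $D\setminus A$ form a set of positive measure.

Choose such a pair outside all the $Z_{ij}$. By (V), $v$ has a unique minimizer on this copy, and it is a vertex. This vertex belongs to $A$ by the first step, which is a contradiction. □

*Proof of Theorem 3.* If $m=0$, Lemma 1 and Fermat's rule give (6). Assume that $m\ge1$.

*Step 1: the exceptional set.* For each rational ball $B[x_0,r]$ and integer $L\ge1$, put $\pi(x)=\operatorname{dist}(x,B[x_0,r])^2$ and

$$v(z,b)=\min\{\Psi_{L,b}(x)+\pi(x)\mid x\in B[x_0,2r],\ h(x)=z\}, \tag{7}$$

with $\min\emptyset=\infty$. This function is jointly l.s.c. For each open rational ball $U\subset\mathbb R^m$ and rational $c$, consider the Borel set

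$$Y=\{(z,b)\mid z\in U,\ v(z,b)<c,\ v(\cdot,b)\text{ is not calm at }z\}.$$

Let $Y^0$ consist of the points $(z,b)\in Y$ for which the section $\{z'\mid(z',b)\in Y\}$ is null. By Fubini's theorem, $Y^0$ is null. We discard these countably many sets $Y^0$, together with the null set of Lemma 1.

Fix a remaining pair $(a,b)$ and a local minimizer $x^*$ that is not a KKT point. Take $L$ from Lemma 1 and write $\Psi=\Psi_{L,b}$. Then (6) fails, and $\partial^\infty\Psi(x^*)=\partial^\infty\Phi(x^*)$. Suppose, for a contradiction, that

$$\Lambda^\infty(x^*)\cap W(Q)=\{0\} \tag{8}$$

for some polytope $Q$ with at least two vertices.

We may assume that $Q$ has nonempty interior. To see this, let $\bar z$ be the barycenter of its vertices. By (8) and compactness, $\max_{z\in Q}\lambda^T(z-\bar z)$ is bounded away from zero over the unit vectors $\lambda\in\Lambda^\infty(x^*)$. Taking the convex hull of $Q$ and a small cube centered at $\bar z$ therefore preserves (8).

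*Step 2: exclusion of nearby multipliers.* There is an $\varepsilon>0$ for which no $(x,u,\tau,\lambda)$ satisfies

$$\begin{gathered}
\|x-x^*\|<\varepsilon,\qquad|\Psi(x)-\Psi(x^*)|<\varepsilon,\\
\tau\ge0,\qquad\lambda\in W(Q),\qquad\|(\tau,\lambda)\|=1,\\
(u,-\tau)\in N_{\operatorname{epi}\Psi}(x,\Psi(x)),\qquad\operatorname{dist}\big(-u,\partial(\lambda^Th)(x)\big)<\varepsilon.
\end{gathered} \tag{9}$$

Otherwise, take solutions with $\varepsilon\downarrow0$. The vectors $u$ are bounded, because $h$ is locally Lipschitz. By closedness of the graphs, a subsequential limit satisfies $\lambda\in W(Q)$, $\|(\tau,\lambda)\|=1$, and

$$(u,-\tau)\in N_{\operatorname{epi}\Psi}(x^*,\Psi(x^*)),\qquad -u\in\partial(\lambda^Th)(x^*).$$

If $\tau>0$, division by $\tau$ gives (6). If $\tau=0$, then $\lambda$ contradicts (8).

*Step 3: verification of (V).* Choose a rational ball such that $\|x^*-x_0\|<r<\varepsilon/3$ and $x^*$ minimizes $\Psi$ on $B[x_0,2r]\cap\{h=a\}$. Let $v=v(\cdot,b)$ be given by (7), so that $v(a)=\Psi(x^*)$. We claim that (V) holds for some rational ball $U\ni a$ and some rational $c>v(a)$.

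If not, there are copies $T_k$ of $Q$ and minimizers $z^k$ of $v$ on $T_k$ that are not vertices, with $z^k\to a$ and $\limsup_k v(z^k)\le v(a)$. Let $x^k$ attain the minimum defining $v(z^k)$. Passing to a subsequence, $x^k\to\bar x\in B[x_0,2r]$, where $h(\bar x)=a$. Then

$$\Psi(x^*)+\pi(\bar x)\le\Psi(\bar x)+\pi(\bar x)\le\liminf_kv(z^k)\le\limsup_kv(z^k)\le\Psi(x^*).$$

It follows that $\bar x\in B[x_0,r]$ and $\Psi(x^k)\to\Psi(x^*)$.

For large $k$, the point $x^k$ is therefore interior to $B[x_0,2r]$, and it is a local minimizer of $\Psi+\pi$ subject to $h(x)\in T_k$. Since $z^k$ is not a vertex, $N_{T_k}(z^k)\subset W(Q)$. Also, $\|x^k-x^*\|<3r$ and $\|\nabla\pi(x^k)\|\le2r$. Proposition 3 now produces a solution of (9). This proves the claim.

*Step 4: conclusion.* By Lemma 2, the section at $b$ of the corresponding set $Y$ is null. Since $(a,b)\notin Y^0$, the function $v$ is calm at $a$. As $\pi$ vanishes near $x^*$, there is an $M$ such that

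$$\Psi(x)\ge v(h(x))\ge\Psi(x^*)-M\|h(x)-a\|$$

for all $x$ near $x^*$. Thus $x^*$ is an unconstrained local minimizer of $\Psi+M\|h-a\|$. Fermat's rule and Proposition 1 give (6), a contradiction.

This proves (5). If $m=1$, then $W([0,1])=\{0\}$ and (5) is impossible. Hence $m\ge2$. □

**Corollary 2.** *If $m\le1$, then for a.e. $(a,b)$ every local minimizer of* (P$_{a,b}$) *is a KKT point.*

Here the numbers of variables and inequalities are arbitrary, and $\Phi$ may be discontinuous or extended-valued. Corollary 1 shows that the bound on $m$ is exact. We can also conclude that the set $\Gamma$ of Theorem 1 has the least possible dimension.

**Corollary 3.** *If $\Phi:\mathbb R^n\to\mathbb R$ is l.s.c., then $\mathcal H^1(\operatorname{dom}\partial\Phi\cap B(x_0,r))\ge r$ for every ball $B(x_0,r)$.*

*Proof.* Apply Corollary 2 with $f=0$ and $h(x)=\|x-x_0\|$. The function $\Phi$ attains its minimum on every sphere. Hence the $1$-Lipschitz function $h$ maps $\operatorname{dom}\partial\Phi\cap B(x_0,r)$ onto a set containing almost all of $(0,r)$. □

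### 3.3 A sharp condition on the horizon multipliers

The usual qualification condition for equality constraints is $\Lambda^\infty(x^*)=\{0\}$. We now determine how far it can be relaxed if a null set of right-hand sides may be discarded.

**Theorem 4.** *Let $m\geq1$ and let $K\subset\mathbb R^m$ be a closed cone. Suppose that $m\le2$ or that $K$ is convex. The following statements are equivalent.*

*(i) $K$ contains no half-plane.*

*(ii) For all data with $m$ equality constraints and for a.e. $(a,b)$, every local minimizer $x^*$ of* (P$_{a,b}$) *with $\Lambda^\infty(x^*)\subset K$ is a KKT point.*

*(iii) Every continuous $\Phi:\mathbb R^m\to\mathbb R$ with $\partial^\infty\Phi(x)\subset K$ for all $x$ satisfies $\partial\Phi(x)\ne\emptyset$ for a.e. $x$.*

*The null set in (ii) can be chosen independently of $K$.*

The necessity of (i) requires a second construction, in which the directions of the subgradients are controlled. It combines the pyramids used for gradient inclusions [2] with gradients that escape to infinity in stages, as in staircase laminates [8].

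**Lemma 3.** *For $k\ge0$, let $\xi_k,\zeta_{k,0},\dots,\zeta_{k,n}\in\mathbb R^n$. Assume that $\zeta_{k,1},\dots,\zeta_{k,n}$ form a basis and that*

$$\xi_{k+1}=\xi_k+\zeta_{k,0},\qquad 2^k\zeta_{k,0}+\zeta_{k,1}+\dots+\zeta_{k,n}=0. \tag{10}$$

*Put $S_k=\bigcup_{i=0}^n[\xi_k,\xi_k+\zeta_{k,i}]$, and assume that $\operatorname{dist}(0,S_k)\to\infty$. Then there are a continuous $\Phi:\mathbb R^n\to\mathbb R$ and a compact set $E$ of positive measure such that:*

- *$\Phi$ is locally Lipschitz outside $E$;*
- *$\partial\Phi(x)=\emptyset$ for all $x\in E$;*
- *for $x\in E$, every element of $\partial^\infty\Phi(x)$ is a limit of vectors $t_ju^j$ with $t_j>0$, $u^j\in S_{k_j}$ and $k_j\to\infty$.*

*Proof.* Let

$$\beta_k(x)=\min_{0\le i\le n}(1+\zeta_{k,i}^Tx)_+.$$

By (10), $0\le\beta_k\le1$ and the support of $\beta_k$ is a simplex. A regular subgradient of a minimum is a regular subgradient of each active term. Hence $\xi_k+\widehat\partial\beta_k(x)\subset S_k$ for all $x$.

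Up to a null set, the support splits into $n+1$ open simplices, on which $\nabla\beta_k$ equals $\zeta_{k,0},\dots,\zeta_{k,n}$. Call the first one the *main cell*. We have $\int\nabla\beta_k=0$, and the linear relation in (10) is unique up to a factor. The main cell therefore occupies the fraction $2^k/(2^k+n)$ of the support.

Start with $\Phi_0(x)=\xi_0^Tx$ and $G_0=B(0,1)$. Suppose that $\Phi_k$ has gradient $\xi_k$ on the bounded open set $G_k$. By Vitali's covering theorem, there are finitely many functions $s\beta_k((\cdot-z)/s)$ whose supports are pairwise disjoint, lie in $G_k$, and cover at least the fraction $1-2^{-k-1}$ of it. We take each $s$ and the diameter of each support to be at most $2^{-k}$. Add these functions to $\Phi_k$ to obtain $\Phi_{k+1}$, and let $G_{k+1}$ be the union of their main cells.

The functions $\Phi_k$ increase uniformly to a continuous function $\Phi$. Since $\overline{G_{k+1}}\subset G_k$, the set $E=\bigcap_kG_k$ is compact. It has positive measure because

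$$\prod_{k\ge0}(1-2^{-k-1})\frac{2^k}{2^k+n}>0.$$

For each $k$, the difference $\Phi-\Phi_k$ is supported in a compact subset of $G_k$. Thus $\Phi$ is locally Lipschitz outside $E$. Moreover, if $x\in G_k\setminus G_{k+1}$, then $\Phi=\Phi_{k+1}$ near $x$, and $\widehat\partial\Phi(x)\subset S_k$.

Now let $x\in E$. For large $k$, let $y^k$ be the first point outside $G_k$ on the ray from $x$ in the direction $-\xi_k$. Then $0<\|y^k-x\|\le2^{1-k}$ and

$$\Phi(y^k)-\Phi(x)\le\Phi_k(y^k)-\Phi_k(x)=-\|\xi_k\|\,\|y^k-x\|.$$

Since $\|\xi_k\|\to\infty$, we obtain $\widehat\partial\Phi(x)=\emptyset$.

Consequently, all regular subgradients at points of $G_k$ belong to $\bigcup_{j\ge k}S_j$. Each $G_k$ is a neighborhood of $E$, so the remaining assertions follow from Definition 1. □

*Proof of Theorem 4.* (i) ⇒ (ii). By Theorem 3, it suffices to find a polytope $Q$ with $K\cap W(Q)=\{0\}$. The null set is then that of Theorem 3, which does not depend on $K$.

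Suppose that $K$ is convex, as it always is when $m=1$. A convex cone containing a line and a point outside that line contains a half-plane. Hence $K$ is either a line or a pointed cone. In both cases, there is an $e\ne0$ with $K\cap e^\perp=\{0\}$, and we take $Q=[0,e]$.

Suppose that $m=2$. The complement of $K$ is open and meets every closed half-plane, so it meets every open half-plane. By compactness of the unit circle, there are $\nu_1,\dots,\nu_N\notin K$ such that $\max_i\nu_i^Tz>0$ for all $z\ne0$. Then

$$Q=\{z\mid\nu_i^Tz\le1,\ i=1,\dots,N\}$$

is a bounded polygon. The cone $W(Q)$ is contained in the union of the rays through the $\nu_i$, so it meets $K$ only at the origin.

(ii) ⇒ (iii). Take $n=m$, $f=0$, $h(x)=-x$ and no inequalities. Each $x$ is the only feasible point for $a=-x$. It is a KKT point if and only if $\partial\Phi(x)\ne\emptyset$, and $\Lambda^\infty(x)=\partial^\infty\Phi(x)$.

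(iii) ⇒ (i). Apply Lemma 3 in $\mathbb R^2$ with

$$\xi_k=(4^k,2^k),\qquad\zeta_{k,0}=(3\cdot4^k,2^k),\qquad\zeta_{k,1},\,\zeta_{k,2}=-2^{k-1}\zeta_{k,0}\pm(0,1).$$

The last two vectors form a basis, and (10) holds. Every $u\in S_k$ satisfies

$$u_2-\frac{u_1}{3\cdot2^k}\ge\frac{2^{k+1}}3-1.$$

Hence $\operatorname{dist}(0,S_k)\to\infty$, and every limit of vectors $t_ju^j$ as in the lemma has a nonnegative second component. We obtain a continuous function $\phi$ with $\partial^\infty\phi\subset\mathbb R\times[0,\infty)$ everywhere and $\partial\phi=\emptyset$ on a set of positive measure.

If $K$ contains a half-plane, write that half-plane as $A^T(\mathbb R\times[0,\infty))$, where $A\in\mathbb R^{2\times m}$ has rank two. For $\Phi(x)=\phi(Ax)$, a linear change of coordinates gives

$$\partial\Phi(x)=A^T\partial\phi(Ax),\qquad\partial^\infty\Phi(x)=A^T\partial^\infty\phi(Ax)\subset K.$$

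This function violates (iii). □

**Remark 2.** Since the null set does not depend on $K$, we may choose $K$ after $x^*$. For a.e. $(a,b)$, at each local minimizer that is not a KKT point, the closed convex hull of $\Lambda^\infty(x^*)$ therefore contains a half-plane. If $m=2$, the cone $\Lambda^\infty(x^*)$ itself contains one. Taking $h(x)=-x$ gives a statement about any proper l.s.c. function on $\mathbb R^2$: at a.e. point of its domain, either $\partial\Phi(x)\ne\emptyset$ or $\partial^\infty\Phi(x)$ contains a half-plane.

For $m\ge3$, convexity cannot be dropped from Theorem 4.

**Example 1.** Let $\nu_0,\dots,\nu_3$ be the vertices of a regular tetrahedron centered at the origin of $\mathbb R^3$, and let

$$K=\bigcup_{i=1}^3\{s\nu_0+t\nu_i\mid s,t\ge0\}.$$

Any three of the $\nu_i$ are linearly independent, so $K$ does not even contain a line. Take $\xi_k=\zeta_{k,0}=2^k\nu_0$ and $\zeta_{k,i}=4^k\nu_i$ for $i=1,2,3$. Then (10) holds, $S_k\subset K$, and $\operatorname{dist}(0,S_k)\to\infty$. Lemma 3 gives a continuous $\Phi$ with $\partial^\infty\Phi\subset K$ everywhere and $\partial\Phi=\emptyset$ on a set of positive measure. Adding variables on which $\Phi$ does not depend covers every $m\ge3$.

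## 4 Conclusions

An empty limiting subdifferential can be the typical situation, even for a continuous and nearly Lipschitz function. Whether this can affect minimizers for a set of right-hand sides of positive measure depends on the number of equality constraints. With at most one, the KKT conditions are necessary for almost every right-hand side. With two or more, they can fail for almost every right-hand side even under linearly independent linear constraints. A perturbation of the right-hand side therefore cannot replace horizon-based or sequential optimality conditions.

Outside a null set of right-hand sides, a failure of the KKT conditions forces property (5). This gives an exact half-plane criterion for all closed cones when $m\le2$, and for closed convex cones when $m$ is arbitrary. For nonconvex cones in dimension $m\ge3$, we have proved that property (5) is necessary for such a failure, but an exact characterization remains open.
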